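# The Price of Freezing Directions in Continual Fine-Tuning of Pre-Trained Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Several continual learning methods grow a pool of frozen rank-one adapter directions and express each new task as a weighted sum of them. We ask how much larger this pool must be than one trained jointly on all tasks. We model a task as a convex set of acceptable $p\times q$ weight updates. The benchmark is any joint solution with $R$ normalized rank-one matrices and coefficient vectors of Euclidean norm at most $\kappa$. No orthogonality, independence or spectral condition is placed on these matrices.

When $n$ tasks arrive in random order, a learner that knows $n$ and $R\kappa^2$ solves every task to Frobenius distance $\varepsilon$ with $O(R\kappa^2\varepsilon^{-2}\log^3(2n)\log(p+q))$ directions in expectation. This learner does not run in polynomial time. The exponent of $\kappa$ is optimal. For every $\delta>0$ and a small constant tolerance, there are instances of size polynomial in $\kappa$ on which every learner needs $\Omega(R\kappa^{2-\delta})$ directions, even if it chooses the order of the tasks. Finally, for exact recovery of rank-$r$ updates in worst-case order, with unrestricted dimension and $\kappa$, the optimal ratio to joint training is exactly $r$.

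## 1 Introduction

Continual learning with a pre-trained backbone often protects earlier tasks by freezing the low-rank adapters (Hu et al., 2021) learned for them. PROTEUS (Le et al., 2026) is a recent example. It keeps a pool of frozen rank-one matrices, reweights them for each new task, appends a few new ones, and retrieves the resulting adapter at test time. Because nothing is overwritten, stored adapters never degrade. The cost is that the pool only grows.

**Challenge and Prior Approaches.** A direction must be frozen before the tasks that might reuse it are seen. Joint training has no such handicap. We call the ratio of the two pool sizes the *price of freezing*.

**Adapter methods** manage reuse and growth through orthogonality constraints, sparse coefficients and decaying rank schedules (Wang et al., 2023; Liang and Li, 2024; Wu et al., 2025; Le et al., 2026). They do not bound this price.

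**Lifelong learning theory** handles linear features with little overhead (Balcan et al., 2015). For $R$ shared nonlinear features that are never replaced, the bound of Cao et al. (2022) is $\tilde O(R^2)$ features: about $R$ tasks can be novel, and each can cost $R$. The same reasoning gives $R^2$ for rank-one adapters.

**Solution Approach.** We show that in random order the price is governed by the size of the joint solution's coefficients, which measures how much its terms cancel. When a pool fails on a task, convex duality supplies a test matrix that the pool misses and the joint solution must correlate with. We forecast these tests with a distribution over rank-one matrices. Although rank-one matrices have about $p+q$ degrees of freedom, the forecast loses only polylogarithmic factors. Under random order, it suffices to commit to the forecast logarithmically many times.

For the converse, we construct tasks that are statistically independent of one another and still have a small joint solution. Its units depend on many tasks at once, and the unwanted contributions cancel.

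**Technical Contribution.**

1. **A near-linear pool without structural assumptions.** For convex tasks in random order, and given $n$ and $R\kappa^2$, the price is at most $\kappa^2\varepsilon^{-2}$ times a polylogarithm (Theorem 3.4). In arbitrary order, a further factor $\sqrt n$ suffices (Corollary 3.5).
2. **A lower bound for every order.** At a small constant tolerance, the price can be $\kappa^{2-\delta}$ on instances of size polynomial in $\kappa$ (Theorem 3.6). In particular, it can be polynomial in $R$.
3. **The exact price at fixed rank.** In worst-case order and unrestricted dimension, exact recovery of rank-$r$ updates has price $r$ (Theorem 3.7).

## 2 Problem Setup and Related Works

### 2.1 Problem Setup

A *unit* is a rank-one matrix $ba^\top\in\mathbb R^{p\times q}$ of Frobenius norm one. We call $a$ its input direction and $b$ its output direction. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms.

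A *task* is a nonempty closed convex set $\mathcal S\subset\mathbb R^{p\times q}$. A finite set of units *$\varepsilon$-solves* $\mathcal S$ if some matrix in its span is within Frobenius distance $\varepsilon$ of $\mathcal S$. A *point task* prescribes a single update. More generally, $\mathcal S$ can be the set where a convex loss meets a target, such as cross-entropy on a linearized backbone. For a 1-Lipschitz loss, an $\varepsilon$-solution misses the target by at most $\varepsilon$.

A *learner* receives tasks $\mathcal S_1,\dots,\mathcal S_n$ one at a time. It may add units to its pool but never change or remove them. It must $\varepsilon$-solve each task before seeing the next. Its cost $N$ is the final pool size. This is the adaptive LoRA composition rule of Le et al. (2026), with the number and choice of new directions left free.

**Definition 2.1 (Joint Solution).** An *$(R,\kappa)$-joint solution* is a list of units $g_1,\dots,g_R$, with repetitions allowed, and vectors $c_t\in\mathbb R^R$ such that
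$$\|c_t\|_2\le\kappa\qquad\text{and}\qquad \sum_{i=1}^R c_{ti}\,g_i\in\mathcal S_t\qquad\text{for all }t.$$

For point tasks, the least possible $R$ is the tensor rank of the stacked updates. If the updates have norm one and the $g_i$ have orthogonal input directions, then $\kappa=1$. The definition is much more permissive than this example. In particular, $R$ may far exceed $p+q$.

### 2.2 Related Work

**Frozen features.** The closest guarantees are those of Balcan et al. (2015) and Cao et al. (2022), proved in related classification models. Cao et al. reach $O(R)$ features through a refinement step that replaces earlier features, which our model forbids. Le et al. (2026) analyze retrieval error and study pool growth experimentally.

**Online learning.** Lemma 3.1 combines the matrix exponentiated gradient mistake bound (Tsuda et al., 2005; Aaronson et al., 2018) with the conversion of mistake bounds into experts by Ben-David et al. (2009). It is a sequential relative of the restricted isometry estimates of Rudelson and Vershynin (2008) and Liu (2011). Lemma 3.2 is a one-barrier form of the argument of Batson et al. (2012). Gupta et al. (2021) use a similar alternation of learning and covering for random-order set cover.

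**Algebraic constructions.** Theorem 3.6 adapts an idea of Hrubeš (2024) on sums of squares. Signs cancel one parity class of cross terms, and a Frankl–Wilson (1981) polynomial removes the other. The identity behind Theorem 3.7 is a variant of the construction of Cohn et al. (2005, Proposition 4.5).

## 3 Proposed Method

Section 3.1 describes the learner, Section 3.2 bounds its pool, and Section 3.3 gives the lower bounds. All proofs are in the appendices.

### 3.1 Forecast-and-Repair Algorithm

**Intuition.** At each step the learner computes a small candidate pool and tests it on the new task. The test yields a certificate that improves later candidates. Freezing every candidate would be too expensive. Under random order, however, a candidate from a random earlier step is as good on future tasks as it was on its own.

**Design.** Let $L=\lceil\log_2 2n\rceil$. A *forecast* is a finitely supported measure $\mu$ on units with total mass at most one. Write $\|Y\|_\mu^2=\sum_g\mu(g)\langle Y,g\rangle^2$.

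**Lemma 3.1 (Forecasting).** *There is a deterministic rule that computes a forecast $\mu_t$ from $Y_1,\dots,Y_{t-1}$ with the following property. For every sequence of at most $n$ matrices with $\|Y_t\|_{\rm op}\le1$, and every unit $g$,*
$$\sum_t\langle Y_t,g\rangle^2\ \le\ 24L\sum_t\|Y_t\|_{\mu_t}^2+74L^2\ln(p+q).$$

**Lemma 3.2 (Sparsification).** *For every forecast $\mu$ and every $\lambda>0$, there is a set $\mathcal Q$ of at most $\lceil3/\lambda\rceil$ units such that $\|Y\|_\mu^2\le\lambda\|Y\|_F^2$ for all $Y\perp\mathcal Q$.*

The *repair cost* $\rho(\mathcal Q,\mathcal S)$ is the least number of units that must be added to $\mathcal Q$ to $\varepsilon$-solve $\mathcal S$. It is at most $\min(p,q)$, and it cannot increase when $\mathcal Q$ grows.

**Lemma 3.3 (Certificate).** *For every $\mathcal Q$ and $\mathcal S$, there is $Y\perp\mathcal Q$ with $\|Y\|_{\rm op}\le1$ such that*
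$$\langle W,Y\rangle^2\ \ge\ \frac{\varepsilon^2}{4}\Big(\|Y\|_F^2+\rho(\mathcal Q,\mathcal S)\Big)\qquad\text{for all }W\in\mathcal S.$$

**Algorithm 1.** The inputs are $n$, a tolerance $\varepsilon\in(0,1]$ and a budget $M\ge1$. Set $\lambda=\varepsilon^2/(96ML)$. For $j=0,\dots,\lfloor\log_2n\rfloor$, draw $\tau_j$ uniformly from $\{1,\dots,2^j\}$. Then, for $t=1,\dots,n$:

1. Compute $\mu_t$ by Lemma 3.1 and sparsify it to $\mathcal Q_t$ by Lemma 3.2.
2. If $t=\tau_j$ for some $j$, add $\mathcal Q_t$ to the pool.
3. Add the fewest units that make the pool $\varepsilon$-solve $\mathcal S_t$.
4. Compute the certificate $Y_t$ for $(\mathcal Q_t,\mathcal S_t)$ by Lemma 3.3.

All other choices follow fixed deterministic rules. Past tasks influence later candidates only through their certificates.

### 3.2 Pool Size Analysis

**Theorem 3.4 (Pool Size in Random Order).** *Suppose $n$ convex tasks have an $(R,\kappa)$-joint solution with $R\kappa^2\le M$ and arrive in uniformly random order. Then Algorithm 1 $\varepsilon$-solves every task on arrival, and*
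$$\mathbb E[N]\ \le\ 720\,\frac{M}{\varepsilon^2}\,L^3\ln(p+q).$$

The accuracy guarantee holds for every task and every order. Randomness enters only the pool size. The bound does not depend on the ranks of individual updates. For constant $\kappa$ and $\varepsilon$, it replaces $R^2$ by $R$ times a polylogarithm.

The proof also applies unchanged to block-diagonal matrices whose units each lie in one block. It therefore covers several layers coupled by one convex loss, with $p$ and $q$ the total dimensions.

**Corollary 3.5 (Pool Size in Any Order).** *Suppose $n$ convex tasks have an $(R,\kappa)$-joint solution with $R\kappa^2\le M$. A deterministic learner given $n,\varepsilon,M$ $\varepsilon$-solves them in any order with $N=O\big(\sqrt n\,M\varepsilon^{-2}L^2\ln(p+q)\big)$.*

### 3.3 Lower Bounds

**Can a better learner, or a better curriculum, remove the factor $\kappa^2$?**

It cannot, even if the learner selects which task comes next. We require only that it sees a task after selecting it, and solves it before selecting another.

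**Theorem 3.6 (Cancellation Is Costly in Every Order).** *There are absolute constants $\varepsilon_0,c>0$ with the following property. For every $\delta\in(0,1)$ there are a constant $C_\delta$ and arbitrarily large $\kappa$ for which some distribution on lists of $n$ point tasks of norm one satisfies:*

1. *Every list has an $(R,\kappa)$-joint solution, and $n,p,q,R\le\kappa^{C_\delta}$.*
2. *Every randomized learner that $\varepsilon_0$-solves the tasks, in any order it chooses adaptively, has $\mathbb E[N]\ge c\,\kappa^{2-\delta}R$.*

On instances of this size, Theorem 3.4 gives price $O_\delta(\kappa^2\log^4\kappa)$. The two theorems thus determine the exponent of $\kappa$.

The updates in Theorem 3.6 have large rank. The last result concerns the small ranks typical of adapters.

**Theorem 3.7 (Price at Fixed Rank).** *For point tasks of rank at most $r$, a deterministic learner solves every task exactly with $N\le rR$, where $R$ is the size of any joint solution.*

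*Conversely, let $r\ge2$, $\varepsilon\in[0,1)$ and $\delta>0$. For suitable $n,p,q$ there is a distribution on ordered sequences of rank-$r$ point tasks of norm one, each with a joint solution of size $R$, on which every randomized learner that $\varepsilon$-solves the tasks has $\mathbb E[N]\ge(1-\varepsilon^2-\delta)\,rR$.*

## 4 Conclusion

For convex tasks in random order, frozen directions can match joint training up to $\kappa^2\varepsilon^{-2}$ and logarithmic factors. This needs no orthogonality, only control of the coefficients in the joint solution. When that solution relies on heavy cancellation, the loss can be polynomial under every curriculum. Appendix D lists what these results leave open.

## A Bounding the Pool Size

### A.1 Forecasting (Lemma 3.1)

**Potential.** For $\Theta\in\mathbb R^{p\times q}$, let
$$\widehat\Theta=\begin{pmatrix}0&\Theta\\ \Theta^\top&0\end{pmatrix},\qquad \Phi(\Theta)=\ln\operatorname{tr}e^{\widehat\Theta}.$$
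Define the matrix $m(\Theta)$ by $\langle Y,m(\Theta)\rangle=\operatorname{tr}(\widehat Ye^{\widehat\Theta})/\operatorname{tr}e^{\widehat\Theta}$ for all $Y$. This is at most $\|Y\|_{\rm op}$ in absolute value, so $\|m(\Theta)\|_*\le1$. Also $\Phi(0)=\ln(p+q)$, and $\Phi(\Theta)\ge\|\Theta\|_{\rm op}\ge\langle\Theta,g\rangle$ for every unit $g$.

The Golden–Thompson inequality says that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Combined with $e^x\le1+x+x^2$ on $[-1,1]$, it gives
$$\Phi(\Theta+\eta Y)\le\Phi(\Theta)+\eta\langle Y,m(\Theta)\rangle+\eta^2\qquad(|\eta|\le1,\ \|Y\|_{\rm op}\le1).\tag{1}$$

**One scale.** Fix $\delta\in(0,1/2]$. Keep a weighted population of matrices, starting with $\Theta=0$ at weight one. When $Y_t$ arrives, each member $\Theta$ of weight $w$ does two things:

- It creates two new members $\Theta\pm(\delta/4)Y_t$, each of weight $w/n$.
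- It doubles its own weight if $|\langle Y_t,m(\Theta)\rangle|\ge\delta/2$.

Before $Y_t$ arrives, define $\mu_t^\delta$ as follows. For each member, take a singular value decomposition $m(\Theta)=\sum_i\sigma_iu_i$ into units and place mass $\sigma_i$ on $u_i$. Average these measures using the normalized weights.

Since $\sum_i\sigma_i\le1$, we have $\langle Y,m(\Theta)\rangle^2\le\sum_i\sigma_i\langle Y,u_i\rangle^2$. By Markov's inequality, the fraction $\pi_t$ of weight that doubles in round $t$ is at most $4\delta^{-2}\|Y_t\|^2_{\mu_t^\delta}$. The total weight grows by the factor $1+\pi_t+2/n$, so it ends at most $\exp(2+\sum_t\pi_t)$.

Fix a unit $g$, and let $T_\delta=\{t:|\langle Y_t,g\rangle|\ge\delta\}$. We track one member, starting from the initial one. In a round $t\in T_\delta$ in which the tracked member does not double, we *move* to its child $\Theta+\operatorname{sign}(\langle Y_t,g\rangle)(\delta/4)Y_t$. In all other rounds we stay.

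By (1), each move changes $\Phi(\Theta)-\langle\Theta,g\rangle$ by at most
$$\frac{\delta^2}{8}+\frac{\delta^2}{16}-\frac{\delta^2}{4}=-\frac{\delta^2}{16}.$$
This quantity starts at $\ln(p+q)$ and is nonnegative. The number $U$ of moves is therefore at most $16\delta^{-2}\ln(p+q)$.

The tracked member ends with weight at least $2^{|T_\delta|-U}n^{-U}$. Comparing with the total weight gives $|T_\delta|\ln2\le2+\sum_t\pi_t+U\ln(2n)$, and hence
$$\delta^2|T_\delta|\le6\sum_t\|Y_t\|^2_{\mu_t^\delta}+18L\ln(p+q).\tag{2}$$

**All scales.** Let $\mu_t$ be the average of $\mu_t^\delta$ over $\delta=2^{-1},\dots,2^{-L}$. Every $y\in[0,1]$ satisfies $y^2\le4^{-L}+4\sum_\delta\delta^2\,\mathbf 1[y\ge\delta]$. Apply this to $y=|\langle Y_t,g\rangle|$ and sum over $t$. Using $n4^{-L}\le1$ and (2),
$$\sum_t\langle Y_t,g\rangle^2\le1+24L\sum_t\|Y_t\|^2_{\mu_t}+72L^2\ln(p+q).$$
Since $1\le2\ln(p+q)$, the lemma follows. ∎

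### A.2 Sparsification (Lemma 3.2)

View matrices as vectors. Put $h_g=\sqrt{\mu(g)}\,g$ and $C=\sum_gh_gh_g^\top$, so that $\operatorname{tr}C\le1$. We may assume $C\neq0$.

We construct positive definite matrices
$$B_k=I+A_k-\tfrac k3C\qquad\text{with}\qquad\operatorname{tr}(CB_k^{-1})\le1,$$
where $A_k$ is a nonnegative combination of at most $k$ of the matrices $h_gh_g^\top$. Start with $A_0=0$.

Given $B_k$, let $F=C^{1/2}B_k^{-1}C^{1/2}$ and $B=B_k-C/3$. Since $\|F\|_{\rm op}\le1$, the matrix $B$ is positive definite, and
$$F':=C^{1/2}B^{-1}C^{1/2}=F(I-F/3)^{-1}.$$
Thus $\operatorname{tr}F'\le3/2$ and $\operatorname{tr}F'-\operatorname{tr}F=\frac13\operatorname{tr}(FF')\le\frac13\operatorname{tr}(F'^2)$.

We have $\sum_gh_g^\top B^{-1}CB^{-1}h_g=\operatorname{tr}(F'^2)$ and $\sum_gh_g^\top B^{-1}h_g=\operatorname{tr}F'$. So some nonzero $h=h_g$ satisfies
$$\frac{h^\top B^{-1}CB^{-1}h}{h^\top B^{-1}h}\ge\frac23\operatorname{tr}(F'^2).$$
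Set $B_{k+1}=B+hh^\top/(h^\top B^{-1}h)$. By the Sherman–Morrison formula, this addition lowers $\operatorname{tr}(CB^{-1})$ by half of the displayed ratio. Hence $\operatorname{tr}(CB_{k+1}^{-1})\le\operatorname{tr}F\le1$.

Stop at $k=\lceil3/\lambda\rceil$, and let $\mathcal Q$ be the set of selected units. For $Y\perp\mathcal Q$, positivity of $B_k$ gives $\frac k3\|Y\|_\mu^2\le\|Y\|_F^2$. ∎

### A.3 Certificate (Lemma 3.3)

Write $\rho=\rho(\mathcal Q,\mathcal S)$. If $\rho=0$, take $Y=0$. Otherwise consider the convex set
$$\mathcal C=\operatorname{span}\mathcal Q+\{E:\|E\|_F\le\varepsilon/2\}+\{H:\|H\|_*\le\varepsilon\sqrt\rho/2\}.$$
Keeping the top $\rho-1$ singular values of such an $H$ leaves squared Frobenius error at most $\sigma_\rho(H)\|H\|_*\le\|H\|_*^2/\rho\le\varepsilon^2/4$. If $\mathcal C$ met $\mathcal S$, then $\rho-1$ new units would suffice, contrary to the definition of $\rho$.

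So some $Y\ne0$ satisfies $\inf_{W\in\mathcal S}\langle W,Y\rangle\ge\sup_{X\in\mathcal C}\langle X,Y\rangle$. The supremum is finite, which forces $Y\perp\mathcal Q$. It then equals $\frac\varepsilon2(\|Y\|_F+\sqrt\rho\,\|Y\|_{\rm op})$. Normalize so that $\|Y\|_{\rm op}=1$, and square. ∎

### A.4 Proof of Theorem 3.4 and Corollary 3.5

Step 3 ensures that every task is $\varepsilon$-solved. Put
$$K=\lceil3/\lambda\rceil\le\frac{289ML}{\varepsilon^2},\qquad\Gamma=\frac{296ML^2\ln(p+q)}{\varepsilon^2},\qquad\rho_t=\rho(\mathcal Q_t,\mathcal S_t).$$

**Total repair cost of the candidates.** Fix any order. Apply Lemma 3.3 to $W=\sum_ic_{ti}g_i$, followed by Cauchy–Schwarz, Lemma 3.1 for each $g_i$, and Lemma 3.2:
$$\begin{aligned}
\frac{\varepsilon^2}{4}\sum_t\big(\|Y_t\|_F^2+\rho_t\big)
&\le\kappa^2\sum_{i=1}^R\sum_t\langle Y_t,g_i\rangle^2\\
&\le24ML\sum_t\|Y_t\|^2_{\mu_t}+74ML^2\ln(p+q)\\
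&\le\frac{\varepsilon^2}{4}\sum_t\|Y_t\|_F^2+74ML^2\ln(p+q).
\end{aligned}$$
Therefore, for every order,
$$\sum_t\rho_t\le\Gamma.\tag{3}$$

**Random order.** The candidate $\mathcal Q_\tau$ is a function of $\mathcal S_1,\dots,\mathcal S_{\tau-1}$ alone. So for $t\ge\tau$, the pairs $(\mathcal Q_\tau,\mathcal S_t)$ and $(\mathcal Q_\tau,\mathcal S_\tau)$ have the same law.

Let $2^j\le t<2^{j+1}$. At time $t$ the pool contains $\mathcal Q_{\tau_j}$, and $\tau_j$ is independent of the order. By (3), the expected cost of Step 3 is at most
$$\mathbb E\,\rho(\mathcal Q_{\tau_j},\mathcal S_t)=2^{-j}\sum_{\tau\le2^j}\mathbb E\rho_\tau\le2^{-j}\Gamma.$$
Each $j$ thus contributes at most $\Gamma$ through Step 3 and at most $K$ through Step 2. There are at most $L$ values of $j$, so
$$\mathbb E[N]\le L(K+\Gamma)\le720M\varepsilon^{-2}L^3\ln(p+q).\qquad\blacksquare$$

**Any order.** Let $\theta=\sqrt{K\Gamma/n}$. Always keep the current candidate in the pool, and repair each task as in Step 3. Pass a certificate to the forecaster only when the candidate's repair cost exceeds $\theta$.

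Inequality (3) applies to this subsequence of tasks. Its repairs cost at most $\Gamma$, and the candidate changes at most $\Gamma/\theta$ times. Every other task costs at most $\theta$. Hence
$$N\le K(1+\Gamma/\theta)+\Gamma+n\theta=K+\Gamma+2\sqrt{nK\Gamma}.\qquad\blacksquare$$

## B Lower Bound in Every Order

This appendix proves Theorem 3.6.

### B.1 The Tasks

Fix an integer $v\ge64^{2/\delta}$, let $k$ be large, and set
$$h=2k+1,\qquad n=v^h,\qquad\nu=2^{vh},\qquad s=(n\nu)^2,\qquad p=q=m=\nu s.$$

**A code of matrices.** There is an absolute constant $C_0\ge1$ such that at least half of the $s\times s$ matrices with entries $\pm1/\sqrt s$ have operator norm at most $C_0$ (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality, a Hamming ball of radius $s^2/4$ contains at most an $e^{-s^2/8}$ fraction of all such matrices. Greedy selection therefore gives a set $\mathcal G$ of them with
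$$|\mathcal G|\ge\tfrac12e^{s^2/8},\qquad\|G\|_{\rm op}\le C_0,\qquad\|G-G'\|_F^2\ge s\quad(G\ne G').$$

**Shifts and signs.** Index tasks by words $j\in[v]^h$. Let $\chi_j\in\mathbb F_2^{vh}$ be the one-hot encoding of $j$, and let $\operatorname{agr}(j,l)$ be the number of positions where $j$ and $l$ agree. Index the coordinates of $\mathbb R^\nu$ by $x\in\mathbb F_2^{vh}$. Let $X_j$ be the permutation matrix of $x\mapsto x+\chi_j$, and let $Z_j=\operatorname{diag}\big((-1)^{\chi_j\cdot x}\big)$. Then
$$[X_j,Z_l]:=X_jZ_l-Z_lX_j=\big(1-(-1)^{\operatorname{agr}(j,l)}\big)X_jZ_l.$$

Draw the $G_j$ independently and uniformly from $\mathcal G$, and set
$$W_j=X_jZ_j\otimes G_j.$$
Task $j$ is the point $W_j/\sqrt m$, which has norm one.

### B.2 The Joint Solution

Consider the polynomial of degree $k$
$$f(y)=\prod_{o\in\{1,3,\dots,h-2\}}\frac{y-o}{h-o}.$$
If $l\ne j$, then either $\operatorname{agr}(j,l)$ is even and the commutator vanishes, or it is odd and $f$ vanishes. Since $h$ is odd and $f(h)=1$,
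$$f(\operatorname{agr}(j,l))\,[X_j,Z_l]=2\cdot\mathbf 1[j=l]\,X_jZ_j.\tag{4}$$

For even $y\in[0,h]$, the numerator of $|f(y)|$ is at most $(2k-1)!!$ and the denominator is $(2k)!!$. So $|f|\le1$ on $\{0,\dots,h\}$. Write $f(y)=\sum_{u\le k}\alpha_u\binom yu$. Each $\alpha_u$ is the $u$-th forward difference of $f$ at zero, so $|\alpha_u|\le2^k$.

For $T\subset[h]$ with $|T|\le k$ and $w\in[v]^T$, define
$$\Delta_{T,w}=\sum_{l:\ l_T=w}Z_l\otimes G_l.$$
There are $4^k$ such sets $T$. Since $\binom{\operatorname{agr}(j,l)}u=\sum_{|T|=u}\mathbf 1[j_T=l_T]$, tensoring (4) with $G_l$ and summing over $l$ gives
$$W_j=\frac12\sum_{|T|\le k}\alpha_{|T|}\,\big[X_j\otimes I,\ \Delta_{T,j_T}\big].\tag{5}$$

Let $\mathcal B$ be the orthonormal basis of $\mathbb R^m$ formed by tensoring normalized characters of $\mathbb F_2^{vh}$ with standard basis vectors of $\mathbb R^s$. It diagonalizes every $X_j\otimes I$, with eigenvalues $\xi_j(y)=\pm1$. Thus, for any matrix $\Delta$,
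$$[X_j\otimes I,\Delta]=\sum_{y\in\mathcal B}\xi_j(y)\big(y(\Delta^\top y)^\top-(\Delta y)y^\top\big).\tag{6}$$
The rank-one matrices on the right do not depend on $j$, so different tasks can share them.

Different $Z_l$ send a given character to different characters. All rows and columns of $G_l$ have norm one. Hence, for $u=|T|$,
$$\|\Delta_{T,w}\,y\|^2=\|\Delta_{T,w}^\top y\|^2=v^{h-u}.$$

For each $(T,w)$, normalize the $2m$ rank-one matrices in (6), and put $v^{k-u}$ copies of each in the joint solution. Its size is
$$R=\sum_Tv^u\cdot2m\,v^{k-u}=2m(4v)^k.$$
Split each coefficient equally among the copies. By (5) and (6), the coefficient vector of $W_j/\sqrt m$ has squared norm
$$\sum_T2m\,v^{k-u}\cdot\frac{\alpha_u^2\,v^{h-u}}{4m\,v^{2(k-u)}}=\frac{v^{k+1}}2\sum_T\alpha_{|T|}^2\ \le\ 16^kv^{k+1}=:\kappa^2.$$
All of $n,m,R$ are at most $e^{O_v(k)}$, and $\kappa\ge4^k$. This proves the first claim of the theorem.

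### B.3 A Fixed Pool Serves Few Tasks

We use the following form of Warren's theorem (Warren, 1968; Pollack and Roy, 1993). If $P\ge d\ge1$, then $P$ real polynomials of degree at most $\ell$ in $d$ variables realize at most $(8e\ell P/d)^d$ sign patterns in $\{-,0,+\}^P$.

**Lemma B.1.** *There is an absolute constant $\varepsilon_0\in(0,1)$ such that the following holds for large $m$. Let $U$ be an orthogonal $\nu\times\nu$ matrix, and let $\mathcal D$ be a $d$-dimensional space of $m\times m$ matrices. Then at most $(300m^4)^d$ elements $G\in\mathcal G$ admit a representation*
$$D=U\otimes G+H+E,\qquad D\in\mathcal D,\quad\operatorname{rank}H\le\varepsilon_0^2m,\quad\|E\|_F\le\varepsilon_0\sqrt m.\tag{7}$$

**Proof.** The matrix $D$ may be arbitrarily large, so we first pass to bounded quantities. Let $J=(I+DD^\top)^{-1}$ and $F=JD$. Both have operator norm at most one. Their entries are ratios of polynomials of degree at most $2m$ in the coordinates of $D$, with the common positive denominator $\det(I+DD^\top)$.

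Compare each of these $2m^2$ entries with every multiple of $1/m$ in $[-1,1]$. By Warren's theorem, the comparisons have at most $(300m^4)^d$ joint outcomes. It suffices to show that two representations (7) with the same outcome have the same $G$.

Use primes for the second representation. Equal outcomes imply $\|J-J'\|_F\le1$ and $\|F-F'\|_F\le1$. Put $V=U\otimes(G-G')$. Then
$$JV=(J'H'-JH)+\big(F-F'-JE+J'E'-(J-J')(U\otimes G')\big).$$
The first term has rank at most $2\varepsilon_0^2m$. The second has Frobenius norm at most $1+C_0+2\varepsilon_0\sqrt m$.

At most $\varepsilon_0^2m$ singular values of $E$ exceed one. By (7) and Weyl's inequality, at most $2\varepsilon_0^2m$ singular values of $D$ exceed $C_0+1$. Let $\Pi$ project onto the left singular vectors for the remaining singular values. Then $\|\Pi J^{-1}\|_{\rm op}\le C_1:=1+(C_0+1)^2$.

The identity $V=(I-\Pi)V+\Pi J^{-1}(JV)$ now shows that $V$ is within Frobenius distance $C_1(1+C_0+2\varepsilon_0\sqrt m)$ of a matrix of rank at most $4\varepsilon_0^2m$.

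If $G\ne G'$, then $\|V\|_F^2\ge m$ and $\|V\|_{\rm op}\le2C_0$. By the Eckart–Young theorem, the squared distance from $V$ to any matrix of that rank is at least $m(1-16C_0^2\varepsilon_0^2)$. For $\varepsilon_0=1/(8C_1)$ and large $m$, the two bounds contradict each other. ∎

### B.4 Completing the Proof

Condition on the learner's randomness and history up to the moment it selects a new index $j$. The matrix $G_j$ is still uniform on $\mathcal G$.

Suppose the pool has at most $nm$ units. If at most $\varepsilon_0^2m$ new units $\varepsilon_0$-solve task $j$, then (7) holds with $U=X_jZ_j$ and $\mathcal D$ the span of the pool. By Lemma B.1, this has probability at most
$$2(300m^4)^{nm}e^{-s^2/8}\le\frac1{2n}$$
for large $k$, because $nm=s^{3/2}$ and $m\le s^{3/2}$.

By a union bound, with probability at least $1/2$, either the pool exceeds $nm$ units or every task adds more than $\varepsilon_0^2m$. Hence
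$$\mathbb E[N]\ge\frac{\varepsilon_0^2\,nm}2=\frac{\varepsilon_0^2}{4}\cdot\frac{\kappa^2}{64^k}\,R\ge\frac{\varepsilon_0^2}4\,\kappa^{2-\delta}R.$$
The last step uses $\kappa^\delta\ge v^{k\delta/2}\ge64^k$. ∎

## C Price at Fixed Rank

This appendix proves Theorem 3.7.

**Upper bound.** Whenever an update lies outside the span of the pool, add its singular value decomposition. These updates are linearly independent and lie in a space of dimension at most $R$. So at most $rR$ units are added.

**The tasks.** Let $p=r^d$, with standard basis vectors $e_z$ for $z\in[r]^d$. Let $(x_{t,i})_{t\in[d],\,i\in[r]}$ be a uniformly random orthonormal system in $\mathbb R^q$. In phase $t=1,\dots,d$, present $W_\ell/\sqrt r$ for each line $\ell\subset[r]^d$ parallel to axis $t$, where
$$W_\ell=\sum_{z\in\ell}e_z\,x_{t,z_t}^\top.$$
There are $n=dr^{d-1}$ tasks, each of rank $r$ and norm one.

**The joint solution.** Put $a_z=\sum_{t'}x_{t',z_{t'}}$. For a line $\ell$ of phase $t$, the vector $a_\ell=a_z-x_{t,z_t}$ is the same for all $z\in\ell$. Therefore
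$$W_\ell=\sum_{z\in\ell}e_za_z^\top-\Big(\sum_{z\in\ell}e_z\Big)a_\ell^\top.$$
So $R=r^d+n$ units suffice.

**The learner's cost.** At the start of phase $t$, take the first $nr$ units in the pool, or all of them if there are fewer. Let $\Pi_t$ project onto the orthogonal complement of their input directions. Let $H_t$ be the horizontal concatenation of the matrices $W_\ell\Pi_t$ over the lines of phase $t$.

These lines partition $[r]^d$, so $\sum_\ell W_\ell W_\ell^\top=I$ and $\|H_t\|_{\rm op}\le1$. Given the past, each $x_{t,i}$ is uniform on the unit sphere of a subspace of dimension at least $q-dr$. Thus
$$\mathbb E\|H_t\|_F^2\ge r^d\Big(1-\frac{nr}{q-dr}\Big).$$

Suppose $N\le nr$, and let $k_t$ units be added in phase $t$. Right multiplication by $\Pi_t$ annihilates all older units. The learner's solutions therefore give an approximation of $H_t$ with rank at most $k_t$ and squared error at most $\varepsilon^2r^d$. By the Eckart–Young theorem, $k_t\ge\|H_t\|_F^2-\varepsilon^2r^d$. Summing over phases,
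$$N\ge\sum_t\big(\|H_t\|_F^2-\varepsilon^2r^d\big).$$
This also holds when $N>nr$, since the right side is at most $dr^d=nr$. Taking expectations,
$$\frac{\mathbb E[N]}R\ge\Big(1-\varepsilon^2-\frac{nr}{q-dr}\Big)\frac{dr}{d+r}.$$
Choose $d$ large, and then $q$ large. ∎

## D Limitations and Future Works

**Computation.** Algorithm 1 keeps exponentially many weighted matrices and solves an exact repair problem. It establishes what the architecture can achieve, and gives no guarantee for gradient training of PROTEUS. Whether a polynomial-time learner can match it is open.

**Arbitrary order.** For bounded $\kappa$ and $\varepsilon$, we do not know whether the factor $\sqrt n$ in Corollary 3.5 can be replaced by a polylogarithm. We also do not claim that the logarithmic factors in Theorem 3.4 are optimal.

**Scope.** The upper bounds assume convex tasks and a known budget $M$. They count frozen units, and do not bound the learner's working memory or the size of its coefficients. The lower bounds concern weighted sums of frozen units, and do not cover architectures that freely pair old input directions with old output directions. Retrieval of the correct adapter at test time is a separate problem.
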